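\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\tO}{\widetilde{\mathcal O}}
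\newcommand{\oV}{\overline V}
\newcommand{\oM}{\overline M}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vs}{\mathrm{Var}^*_K}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\gap}{\mathrm{gap}}

\title{Variance-aware reinforcement learning in linear MDPs:\\ minimax regret for every number of episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax regret of time-inhomogeneous linear Markov decision processes (MDPs) over the whole range of the feature dimension $d$, the episode length $H$ and the number of episodes $K$. For rewards in $[0,1]$ it is $\min\{d\sqrt{H^3K},HK\}$, up to logarithmic factors. The best earlier guarantee reaches this rate only after about $d^8H^5$ episodes, although learning becomes possible after about $d^2H$. The result follows from a variance-aware bound that allows heavy-tailed rewards and adversarial initial states. Our algorithm, NaWO, has regret $\tO(d\sqrt{H\Vs}+d^2H\cH)$, where $\cH$ bounds the optimal values and $\Vs$ accumulates the variances of the optimal value function and known variance bounds for the rewards. The proof rests on a localization lemma, which shows that a monotone sequence of value functions is almost as cheap to learn as a single one, and on a hypothesis class of entropy $\tO(d)$ that contains such a sequence. The guarantee is statistical: NaWO is not computationally efficient.
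\end{abstract}

\tableofcontents

\section{Introduction}

A reinforcement learning (RL) agent pays for its ignorance of the environment with regret, the reward it loses relative to an optimal policy. For a given class of environments, the basic statistical question is how small the regret can be after $K$ episodes. For tabular Markov decision processes (MDPs), the answer came in two stages. \citet{azar2017} found the optimal rate for large $K$. \citet{zhang2024settling} then obtained the optimal rate for every $K$, so that no burn-in period is needed.

For linear MDPs \citep{yang2019,jin2020}, the standard model of RL with function approximation, only the first stage has been completed. Let $d$ be the feature dimension and $H$ the episode length. \citet{zhou2021} gave the lower bound $\Omega(d\sqrt{H^3K})$, which \citet{he2023} and \citet{agarwal2023} matched for large $K$. \citet{li2023} replaced the leading term by a variance-aware one and allowed heavy-tailed rewards.

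However, all these upper bounds carry large additional terms. With rewards in $[0,1]$, the additional term is $d^7H^8$ in \citet{he2023}. In \citet{li2023} it is $d^5H^4$ plus a term growing like $K^{1/4}$. The recent work of \citet{zhao2026} reduces it to $d^5H^4$, which is negligible only when $K\ge d^8H^5$. The lower bound already permits nontrivial regret at $K\approx d^2H$. Between these two sample sizes the optimal regret was, to our knowledge, unknown.

\paragraph{Our contributions}
We close this gap. We propose the \underline{Na}rrow--\underline{W}ide \underline{O}ptimism (NaWO) algorithm and prove that its regret is
\[
\tO\Big(d\sqrt{H\Vs}+d^2H\cH\Big),
\]
where $\cH$ bounds the optimal values and $\Vs$ is the cumulative variance defined in \eqref{eq:var}. Rewards need only have a known finite variance bound. Nothing is known about the variances of the transitions. Together with a lower bound, this shows that the minimax regret for mean rewards in $[0,1]$ and reward variances at most $\sigma^2$ is
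\[
\widetilde\Theta\Big(\min\Big\{HK,\ dH\sqrt{(H+\sigma^2)K}\Big\}\Big).
\]
Hence linear MDPs have no burn-in cost in either the dimension or the horizon. Moreover, heavy-tailed rewards with variance as large as $H$ cost no more than deterministic rewards at any sample size.

\paragraph{Outline}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} describes the algorithm and states the results. Section~\ref{sec:related} discusses earlier work, including the ideas we borrow, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $a_+=a\vee0$. The point of $[a,b]$ nearest to $u$ is $u_{[a,b]}$. Operations on functions and inequalities between them are pointwise. Nets are taken in the supremum norm and are subsets of the class they cover. We set $0/0=0$. The letter $C$ denotes absolute constants, and $\tO$ hides powers of $\log(2dHK/\delta)$.

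\section{Preliminaries}\label{sec:prelim}

An episodic MDP consists of a state space $\cS$, an action space $\cA$, a horizon $H$, mean rewards $r_h$ and transition kernels $\PP_h$. We take $\cS$ and $\cA$ to be finite, but their sizes never enter the bounds. Let $\cX=\cS\times\cA$. For a function $g$ on $\cS$, let $\PP_hg(x)$ and $\VV_hg(x)$ be the mean and variance of $g(s')$ when $s'\sim\PP_h(\cdot|x)$. The optimal value functions satisfy $Q^*_h=r_h+\PP_hV^*_{h+1}$ and $V^*_h(s)=\max_aQ^*_h(s,a)$, with $V^*_{H+1}=0$.

\begin{defn}[Linear MDP]
Let $\phi:\cX\to\mathbb R^d$ be a known feature map. A function on $\cX$ is \emph{linear} if it equals $\langle\phi(\cdot),w\rangle$ for some $w$. A transition kernel $\PP$ is \emph{linear} if $\PP(s'|\cdot)$ is linear for every $s'$. The MDP is linear if all $r_h$ and $\PP_h$ are linear.
\end{defn}

We need no norm conditions on the features or the coefficients.

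\begin{asmp}[Bounded values]\label{asmp:value}
The mean rewards are nonnegative, and $V_h^*\le\cH$ for all $h$, where $\cH$ is known.
\end{asmp}

\begin{asmp}[Finite variance]\label{asmp:var}
Given the past and the current pair $x$, the reward at step $h$ has mean $r_h(x)$ and variance at most $\nu_h^2(x)$, where the function $\nu_h$ is known.
\end{asmp}

The choice $\nu_h\equiv\sigma$ is the usual heavy-tailed model, and $\nu_h\equiv0$ gives deterministic rewards. No higher moment is assumed to exist.

\paragraph{Learning protocol}
Episode $k$ starts from a state $s_{1,k}$ that may depend arbitrarily on the past. The agent sees this state and runs a policy $\pi_k$, which may be randomized and may have memory. At step $h$ it visits $x_{h,k}=(s_{h,k},a_{h,k})$, receives the reward $r_{h,k}$ and moves to $s_{h+1,k}$. Let $\E_k$ denote expectation over a fresh trajectory $x_h=(s_h,a_h)$, $h\in[H]$, of $\pi_k$ from $s_{1,k}$, and let $V_1^{\pi_k}(s_{1,k})=\E_k\sum_hr_h(x_h)$. Define
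\begin{equation}\label{eq:var}
\Reg(K)=\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(s_{1,k}),\qquad
\Vs=\sum_{k=1}^K\sum_{h=1}^H\E_k\big[\nu_h^2+\VV_hV^*_{h+1}\big](x_h).
\end{equation}

\section{Variance-aware Regret for Linear MDPs}\label{sec:main}

\subsection{High-level Algorithm Description}

Existing algorithms split an optimistic value function into $V^*$ and a remainder. Their burn-in comes from the remainder, in two ways. First, the remainder changes with the episode, so an old sample must be weighted for all future remainders at once. The usual weight is proportional to the whole remainder at the time of sampling, and summing it along a trajectory costs a factor of $H$. Second, the remainder contains elliptical bonuses, whose covering entropy is of order $d^2$ or more.

We remove the first loss in the analysis. Suppose that the value functions decrease with the episode and dominate their own Bellman backups. We cut each of them into a few pieces and estimate each piece only from old samples on which its variance is small. Lemmas~\ref{lem:local} and~\ref{lem:budget} show that this loses only logarithmic factors. The algorithm does not have to know the pieces, because it tests its models against a class that contains them all.

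To remove the second loss, NaWO uses sets of linear hypotheses in place of bonuses. This creates a new difficulty: the upper envelope of the hypotheses need not dominate its Bellman backup. We therefore divide the horizon into blocks of logarithmic length and average two kinds of hypotheses in each block. A \emph{narrow} hypothesis is the backup of one hypothesis at the next step. A \emph{wide} hypothesis is the backup of the maximum of a few. Over one block, a single wide hypothesis can merge polynomially many narrow ones. This produces a monotone sequence inside the hypothesis class that stays close to the envelope (Lemmas~\ref{lem:ref} and~\ref{lem:excess}). Finally, a few \emph{anchors}, learned online, limit the loss from committing to a narrow hypothesis.

\subsection{Detailed Algorithm Description}\label{sec:algo}

Assume $K\ge2$, and divide all rewards by $\cH$, so that $\cH=1$. Set
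\[
\iota=\lceil\log_2(4dHK/\delta)\rceil,\quad m=\lceil\log_2K\rceil,\quad \epsilon_0=2^{-m},\quad
\ell=\lceil\log_2(3dK^2)\rceil+2,\quad L=\ell(m+1).
\]
Let $n=C_1\iota^2$ and $\beta=C_2dn^3$, where $C_1$ and $C_2$ are large absolute integers.

We may assume that $\ell$ divides $H$. Otherwise the agent simulates fewer than $\ell$ extra steps that give no reward and lead to a fixed state. These steps are linear because the constant function $1=\sum_{s'}\PP_1(s'|\cdot)$ is linear. Split $[H]$ into consecutive \emph{blocks} of $\ell$ steps. The first step of each block, and also step $H+1$, is called \emph{opening}. The other steps are \emph{inner}.

\paragraph{Test functions}
Let $\cL$ be the set of linear functions with values in $[0,3]$. It is a bounded subset of a normed space of dimension at most $d$, so it has an $\epsilon_0$-net $\cL^\circ$ with $\log|\cL^\circ|\le Cd\iota$. For $q\in\cL$, put
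\[
V_q(s)=2\wedge\max_aq(s,a).
\]
A \emph{circuit} is a sequence of at most $n$ functions on $\cS$. Each is the constant $1$, some $V_q$ with $q\in\cL$, the minimum or maximum of two earlier functions, or a linear combination of two earlier functions with coefficients in $[-2^n,2^n]$. Let $\cG$ consist of all $[0,1]$-valued functions that occur in a circuit.

There are $n^{O(n)}$ circuit shapes. For each shape, the output is $2^{O(n^2)}$-Lipschitz in the functions $q$ and the coefficients. Hence $\cG$ has an $\epsilon_0$-net $\cG^\circ$ with $\log|\cG^\circ|\le Cdn^3$.

\paragraph{Reward and transition estimation}
A \emph{model} for step $h$ is a pair $(r',\PP')$, where $r'$ is a linear function with values in $[0,1]$ and $\PP'$ is a linear kernel. It is tested on the following triples of responses, predicted mean and penalty:
\[
(y_j,\mu',\omega)=(r_{h,j},\,r',\,\nu_h)\qquad\text{and}\qquad
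(y_j,\mu',\omega)=(g(s_{h+1,j}),\,\PP'g,\,0),\quad g\in\cG^\circ .
\]
A \emph{bet} is a function $\lambda=e/(16(|e|+v))$ on $\cX$, where $e=\mu_1-\mu_2$, $v\in\{\nu_h^2,(\mu_3-\mu_1^2)_+\}$ and $\mu_1,\mu_2,\mu_3\in\cL^\circ$. Define
\begin{equation}\label{eq:test}
T_k(\mu',\lambda)=\sum_{j<k}\Big\{\log\Big(1+\big[\lambda(x_{h,j})(y_j-\mu'(x_{h,j}))\big]_{[-1/2,1/2]}\Big)-(\lambda\omega)^2(x_{h,j})\Big\}.
\end{equation}
The confidence set $\cM_h^k$ contains the models with $T_{k'}(\mu',\lambda)\le\beta$ for all $k'\le k$, all triples and all bets. These sets are compact and shrink with $k$. If one of them becomes empty, the agent acts arbitrarily from then on.

\paragraph{Narrow and wide hypotheses}
Start from $\cN^k_{H+1}=\cW^k_{H+1}=\{0\}$. The narrow set $\cN_h^k$ and the wide set $\cW_h^k$ consist of all functions $q=r'+\PP'F$ with $(r',\PP')\in\cM_h^k$, where the \emph{continuation} $F$ is chosen as follows.
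\begin{itemize}
\item If $h+1$ is opening, both sets use $F=\frac12(V_{q'}+V_{q''})$ with $q'\in\cN^k_{h+1}$ and $q''\in\cW^k_{h+1}$.
\item If $h+1$ is inner, $\cN_h^k$ uses $F=V_{q^+}$ with $q^+\in\cN^k_{h+1}$, and $\cW_h^k$ uses $F=\max_{i\le L}V_{q_i}$ with $q_i\in\cW^k_{h+1}$. For each $q\in\cN_h^k$ we fix one such representation and call $q^+$ the \emph{child} of $q$.
\end{itemize}
Then $\cN_h^k\subseteq\cW_h^k\subseteq\cL$. The optimistic value function is
\[
\oV_h^k=
\begin{cases}
\max_{q\in\cW_h^k}V_q&\text{if $h$ is inner},\\[2pt]
\frac12\max_{q\in\cN_h^k}V_q+\frac12\max_{q\in\cW_h^k}V_q&\text{if $h$ is opening}.
\end{cases}
\]
It is nonincreasing in $k$. Every continuation used at step $h$ of episode $k$ is at most $\oV^k_{h+1}$.

\paragraph{Anchors}
Fix an inner step $h$. A point $w\in\cL^\circ$ is \emph{alive} in episode $k$ if it is within $\epsilon_0$ of $\cN_h^k$. For each scale $\theta\in\{1,\frac12,\dots,2^{-m}\}$, the agent keeps a distribution $p^k_{h,\theta}$ on the alive points, initially uniform. After episode $k$ it computes the losses
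\[
\mathrm{loss}^k_{h,\theta}(w)=\mathbf 1\big\{V_w(s_{h,k})<\oV_h^k(s_{h,k})-3\theta\big\}.
\]
It halves the weights of the points with loss $1$, deletes the points that are no longer alive, and renormalizes. It then mixes in, with weight $1/K$, the uniform distribution on the alive points.

To obtain the $m+1$ anchors of step $h$ in episode $k$, the agent independently draws one point from each $p^k_{h,\theta}$ and replaces it by a nearest member of $\cN_h^k$.

\begin{algorithm}[t]
\DontPrintSemicolon
\For{episode $k=1$ \KwTo $K$}{
Form $\cM_h^k$, $\cN_h^k$ and $\cW_h^k$ for $h=H,\dots,1$. Receive $s_{1,k}$ and draw all anchors.\;
\For{each block $h_1,\dots,h_\ell$ in order}{
Draw $\tau$, equal to $0$ with probability $1/2$ and otherwise uniform on $[\ell]$.\;
\For{$i=1$ \KwTo $\ell$, with $h=h_i$}{
\lIf{$i>\tau$}{$\cC_i=\cW_h^k$}
\lElseIf{$i=1$}{$\cC_1=\{q\}$, where $q$ maximizes $V_q(s_{h,k})$ over $\cN_h^k$}
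\lElse{$\cC_i=\{q^+:q\in\cC_{i-1}\}\cup\{\text{anchors of step }h\}$}
Choose $(q,a)\in\cC_i\times\cA$ maximizing $q(s_{h,k},a)$, and play $a$.\;
}}
Update the distributions $p_{h,\theta}$.\;
}
\caption{Narrow--Wide Optimism (NaWO)}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} puts these parts together. Ties are broken by a fixed measurable rule. We call a step \emph{wide} if $i>\tau$ and \emph{narrow} otherwise. At narrow steps, $|\cC_i|\le1+(\ell-1)(m+1)\le L-1$. The anchors and the variables $\tau$ form the internal randomness of $\pi_k$.

\subsection{Regret Analysis}

\begin{thm}\label{thm:main}
Consider a linear MDP under Assumptions~\ref{asmp:value} and~\ref{asmp:var}. For any $K\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the regret of Algorithm~\ref{alg} satisfies
\[
\Reg(K)\le C\iota^C\Big(d\sqrt{H\Vs}+d^2H\cH\Big).
\]
\end{thm}

When $\cH=H$, the second term is at most $d\sqrt{H^3K}$ as soon as $K\ge d^2H$. For smaller $K$, the trivial bound $HK$ is already optimal. This gives the complete minimax rate.

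\begin{thm}\label{thm:minimax}
Let $d\ge3$, $H\ge2$, $K\ge2$ and $\sigma\ge0$. Over all $d$-dimensional linear MDPs with mean rewards in $[0,1]$ and reward variances at most $\sigma^2$, the minimax expected regret is
\[
\min\Big\{HK,\ dH\sqrt{(H+\sigma^2)K}\Big\}
\]
up to a factor polylogarithmic in $dHK$. The upper bound allows adversarial initial states, and the lower bound holds with a fixed initial state.
\end{thm}

\paragraph{Sample complexity}
Suppose that the initial state is fixed and $\sigma^2\le H$. The uniform mixture of $\pi_1,\dots,\pi_K$ has suboptimality $\Reg(K)/K$. It is therefore $\epsilon$-optimal after $\tO(d^2H^3/\epsilon^2)$ episodes, for every $\epsilon\in(0,H]$.

\subsection{Other Instance-dependent Regrets}

\paragraph{First-order regret}
Since $0\le\PP_hV^*_{h+1}(x_h)\le V_h^*(s_h)\le\cH$, we have
\[
\VV_hV^*_{h+1}(x_h)\le\PP_h(V^*_{h+1})^2(x_h)-V_h^*(s_h)^2+2\cH\big(V_h^*(s_h)-\PP_hV_{h+1}^*(x_h)\big).
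\]
The right side telescopes in expectation, so
\begin{equation}\label{eq:total}
\sum_h\E_k\VV_hV^*_{h+1}(x_h)\le2\cH V_1^*(s_{1,k}).
\end{equation}
For deterministic rewards in $[0,1]$, the regret is thus $\tO\big(dH(\sum_kV_1^*(s_{1,k}))^{1/2}+d^2H^2\big)$.

\paragraph{Variance of the return}
Suppose that $\nu_h^2$ is the exact reward variance and that the reward and the next state are conditionally independent. Suppose also that the return of every policy, possibly randomized and with memory, has variance at most $\mathcal V^2$. Let $\gap_h(s,a)=V_h^*(s)-Q_h^*(s,a)$.

The return plus $\sum_h\gap_h(x_h)-V_1^*(s_1)$ is a sum of martingale differences, and its variance is the $k$-th summand of $\Vs$. From any step on, the conditional expectation of the sum of the remaining gaps is at most $\cH$. Hence $\E_k(\sum_h\gap_h)^2\le2\cH\,\E_k\sum_h\gap_h$, and
\[
\Vs\le2K\mathcal V^2+4\cH\,\Reg(K).
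\]
Substituting this into Theorem~\ref{thm:main} and solving for the regret gives $\tO(d\sqrt{H\cG^*K}+d^2H\cH)$, where $\cG^*=\min\{\Vs/K,\mathcal V^2\}$ is the quantity introduced by \citet{li2023}.

\section{Related Work}\label{sec:related}

\paragraph{Minimax regret for linear MDPs}
\citet{jin2020} obtained regret $\tO(\sqrt{d^3H^4K})$. \citet{zanette2020} obtained $\tO(d\sqrt{H^4K})$ by optimizing over linear hypotheses, and our narrow hypotheses follow their approach. The optimal leading term is due to \citet{he2023} and \citet{agarwal2023}. We borrow the use of monotone value functions, and the separation of $V^*$ from the remainder, from \citet{azar2017}, \citet{hu2022} and \citet{he2023}. Our lower bound is a two-state version of the construction of \citet{zhou2021}. We include its short proof to cover all $K$ and $\sigma$.

\paragraph{Variance-aware regret and heavy-tailed rewards}
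Variance-aware bounds for episodic tabular MDPs go back to \citet{zanette2019}, and first-order bounds for linear MDPs to \citet{wagenmaker2022}. \citet{li2023} and \citet{huang2023} treat heavy-tailed rewards in linear MDPs by Huber regression. \citet{li2023} estimate the reward variance, under a linear model for the second moment and a finite fourth moment. We assume a known variance bound in place of these two conditions. The closest result to ours is the bound $\tO(d\sqrt{H\Vs}+d^5H^4)$ of \citet{zhao2026}, stated for known bounded rewards and for the variances along the realized trajectories. Their algorithm runs in time polynomial in $d$, $H$, $K$ and $|\cA|$, which ours does not.

\paragraph{Burn-in and horizon-free bounds}
The tabular analysis of \citet{zhang2024settling} decouples value functions from the data by conditioning on visit counts, which have no direct analogue with general features. \citet{zhang2024horizon} prove a horizon-free bound for time-homogeneous linear MDPs. Like them, we keep the linear kernels that pass a family of tests. Bounds for the homogeneous model do not yield Theorem~\ref{thm:minimax}: encoding the step in the features raises the dimension to $dH$, so even a bound linear in the dimension would lose a factor $\sqrt H$.

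\paragraph{Other tools}
The statistic \eqref{eq:test} follows the robust estimator of \citet{catoni2012} and the betting tests of \citet{waudby2024}. Lemma~\ref{lem:width} combines the elliptical potential argument \citep{abbasi2011} with uncertainty-aware weights \citep{zhou2022}. The anchors use the fixed-share update of \citet{herbster1998}. Lemma~\ref{lem:local} draws on dyadic chaining in the style of Rademacher and Menshov, and on padded random partitions \citep{bartal1996}.

\section{Conclusion}\label{sec:conclusion}

We have determined the minimax regret of time-inhomogeneous linear MDPs for every number of episodes, through a variance-aware bound that tolerates heavy-tailed rewards. The burn-in costs of earlier algorithms are therefore not statistically necessary. Our algorithm is not computationally efficient, and the power of the logarithm in its bound is large. It remains open whether an efficient algorithm attains the same rate, and whether the term $d^2H\cH$ can be reduced on instances with very small variance.

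\appendix
\begin{center}{\huge\textbf{Appendix}}\end{center}

\paragraph{Overview}
Appendix~\ref{app:main} states seven lemmas and derives Theorem~\ref{thm:main} from them. Appendix~\ref{app:minimax} proves Theorem~\ref{thm:minimax}. Appendix~\ref{app:lemmas} proves the seven lemmas, using two standard facts recorded in Appendix~\ref{app:aux}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

As in Section~\ref{sec:algo}, we take $\cH=1$ and assume that $\ell$ divides $H$. The simulated steps multiply $H$ by at most $\ell\le C\iota$, and they change neither the regret nor $\Vs$. We write $a\lesssim b$ for $a\le C\iota^Cb$.

\paragraph{Measurability}
Let $\rho_{h,k}$ be the law of $x_{h,k}$ given the first $k-1$ episodes and $s_{1,k}$. It is also the law of $x_h$ under $\E_k$. Several functions below are built in hindsight from all $K$ episodes. Inside $\E_k$ they are held fixed, and only the fresh trajectory and the internal randomness of $\pi_k$ are integrated. We use concentration only in Lemmas~\ref{lem:conf} and~\ref{lem:anchor}, each time uniformly over a class fixed in advance.

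\subsection{High-Probability Events}

Let $\psi(e,v)=e^2/(|e|+v)$ for $v\ge0$. This function is $1$-Lipschitz in each argument and nonincreasing in $v$.

\begin{lem}[Confidence sets]\label{lem:conf}
There is an event $\cB$ of probability at least $1-\delta/2$ on which the following holds for all $h$ and $k$. The true model $(r_h,\PP_h)$ lies in $\cM_h^k$. For every $(r',\PP')\in\cM_h^k$ and $g\in\cG$, both $(e,v)=(r'-r_h,\nu_h^2)$ and $(e,v)=((\PP'-\PP_h)g,\VV_hg)$ satisfy
\[
\sum_{j<k}\sum_x\rho_{h,j}(x)\,\psi(e(x),v(x))\le C\beta .
\]
\end{lem}

From now on we work on $\cB$. The next lemma is then deterministic, so its set $\cD$ and function $v$ may depend on all the data.

\begin{lem}[Sum of widths]\label{lem:width}
Fix $h$, a set $\cD\subseteq[K]\times\cX$ and a function $v:\cD\to[0,\infty)$. Let $w(k,x)$ be the supremum of $|(\PP'-\PP_h)g(x)|$ over all $(r',\PP')\in\cM_h^k$ and all $g\in\cG$ such that
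\[
\VV_hg(x')\le v(j,x')\quad\text{for all }(j,x')\in\cD\text{ with }j<k .
\]
Then, for every $\eta\in(0,1]$,
\[
\sum_{(k,x)\in\cD}\rho_{h,k}(x)\,w(k,x)\lesssim\eta\sum_{(k,x)\in\cD}\rho_{h,k}(x)\,v(k,x)+\frac{d^2}\eta .
\]
The same bound holds with $w(k,x)=\max_{\cM_h^k}|r'-r_h|(x)$ and $v(k,x)=\nu_h^2(x)$.
\end{lem}

\subsection{Regret Analysis}

For $g:\cS\to[0,2]$, let $\cT_hg=V_{r_h+\PP_hg}$. We first find a monotone sequence of simple reference functions.

\begin{lem}[Reference functions]\label{lem:ref}
There are functions $Z_h^k$, for $h\in[H+1]$ and $k\in[K]$, each of the form $\frac12(V_q+V_{q'})$ with $q,q'\in\cL$, that have the following properties.
\begin{enumerate}
\item[(i)] $V_h^*\le Z_h^k\le\oV_h^k$, and $Z_h^k$ is nonincreasing in $k$.
\item[(ii)] $Z_h^k\ge\cT_hZ^k_{h+1}$ for $h\in[H]$, with equality if $h$ is inner.
\item[(iii)] In each block $h_1,\dots,h_\ell$ we have $Z^k_{h_1}=\frac12(\cT_{h_1}Z^k_{h_2}+V_{y^k})$ for some $y^k\in\cL$. Moreover,
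\[
V_{y^k}\ge\cT_{h_1}\cdots\cT_{h_{\ell-1}}(\Phi\vee Z^k_{h_\ell})-1/K
\]
whenever $\Phi$ is the maximum of at most $L-1$ functions $V_q$ with $q\in\cW^k_{h_\ell}$.
\end{enumerate}
\end{lem}

Define
\[
f_h^k=Z_h^k-V_h^*,\qquad U_h^k=\oV_h^k-Z_h^k,\qquad \varepsilon_k=(\oV_1^k-V_1^{\pi_k})(s_{1,k}).
\]
Both $f_h^k$ and $U_h^k$ take values in $[0,2]$ and vanish at $h=H+1$. By (i), $\Reg(K)\le\sum_k\varepsilon_k$. The estimation error is
\[
e_h^k(x)=\max\big\{|r'-r_h|(x)+|(\PP'-\PP_h)(F\vee Z^k_{h+1})(x)|\big\},\qquad \cE_k=\sum_h\E_ke_h^k(x_h).
\]
The maximum is over $(r',\PP')\in\cM_h^k$ and all continuations $F$ allowed at step $h$ of episode $k$. Since $\PP'$ is a probability kernel, every hypothesis $q=r'+\PP'F$ satisfies
\begin{equation}\label{eq:basic}
q\le r_h+\PP_h(F\vee Z^k_{h+1})+e_h^k\le r_h+\PP_h\oV^k_{h+1}+e_h^k .
\end{equation}

The next lemma shows that the excess $U$, summed over all steps, is comparable to the total estimation error. No factor of $H$ is lost.

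\begin{lem}[Sum of excesses]\label{lem:excess}
For every $k$, $\ \sum_h\E_kU_h^k(s_h)\le2\ell^4\cE_k+3\ell H/K$.
\end{lem}

For an inner step, let $\xi_h^k=\oV_h^k-\max_qV_q$, with the maximum over the anchors of that step. For an opening step, let $\xi_h^k=0$.

\begin{lem}[Anchors]\label{lem:anchor}
Outside a further event of probability at most $\delta/2$, every $h$ satisfies
\[
\sum_k\E_k\xi_h^k(s_h)\lesssim\sum_k\E_kU_h^k(s_h)+d^2 .
\]
\end{lem}

It remains to bound the estimation error. Its main part is
\[
\tilde e_h^k(x)=\max\big|(\PP'-\PP_h)\big((F\vee Z^k_{h+1})-V^*_{h+1}\big)(x)\big|,
\]
with the maximum over the same models and continuations. We control it by recording how much the reference function drops over each dyadic interval of episodes.

Arrange the dyadic intervals $[a,b)$ of $\{1,\dots,2^m\}$ in a binary tree. Let $I_0(k)\supset\dots\supset I_m(k)=\{k\}$ be the intervals that contain $k$. For a cap $c\in2^{\mathbb Z}$, put
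\[
f^1_{h,c}=c,\qquad f^a_{h,c}=f_h^a\wedge c\ \ (2\le a\le K),\qquad f^a_{h,c}=0\ \ (a>K).
\]
This sequence is nonincreasing in $a$. Let $\gamma=1/(8m)$. Define functions $M^I_{h,c}$ on $\cS$ by
\[
M^{\mathrm{root}}_{h,c}=c,\qquad M^J_{h,c}=f^a_{h,c}-f^b_{h,c}+\gamma M^I_{h,c}\quad\text{if $J=[a,b)$ is a child of $I$}.
\]
Each $M^I$ is at least the drop over $I$. Hence, if $J$ and $J'$ are the children of $I$,
\begin{equation}\label{eq:mass}
\gamma M^I\le M^J\le(1+\gamma)M^I,\qquad M^J+M^{J'}\le(1+2\gamma)M^I .
\end{equation}
In particular, all these functions take values in $[\gamma^mc,2c]$.

Let $c_h^k(x)$ be the power of two in $[4y,8y)$, where $y=\PP_hf^k_{h+1}(x)+1/K$. For $M>0$, write $\Ent_hM=\PP_h(M\log M)-(\PP_hM)\log(\PP_hM)$. With $c=c_h^k(x)$, define the \emph{variance budget}
\[
B_h^k(x)=\VV_h(f^k_{h+1}\wedge1)(x)+\PP_hU^k_{h+1}(x)+\sum_{l=1}^m\Ent_hM^{I_l(k)}_{h+1,c}(x).
\]

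\begin{lem}[Localization]\label{lem:local}
For every $h$ and every $\eta\in(0,1]$,
\[
\sum_k\E_k\tilde e_h^k(x_h)\lesssim\eta\sum_k\E_kB_h^k(x_h)+\frac{d^2}\eta .
\]
\end{lem}

\begin{lem}[Total variance budget]\label{lem:budget}
For every $k$, $\ \sum_h\E_kB_h^k(x_h)\lesssim\varepsilon_k+1/K+\sum_h\E_kU_h^k(s_h)$.
\end{lem}

\paragraph{Putting pieces together}
Let $q_h$ be the hypothesis played at step $h$ of a trajectory of $\pi_k$. At an inner step, $V_{q_h}(s_h)\ge(\oV_h^k-\xi_h^k)(s_h)$. At an opening step, the average of $V_{q_h}(s_h)$ over $\tau$ equals $\oV_h^k(s_h)$. Since $V_{q_h}(s_h)\le q_h(x_h)$, inequality \eqref{eq:basic} gives
\[
\E_k\oV_h^k(s_h)\le\E_k\big[r_h(x_h)+\oV^k_{h+1}(s_{h+1})+e_h^k(x_h)+\xi_h^k(s_h)\big].
\]
Summing over $h$ yields $\varepsilon_k\le\cE_k+\sum_h\E_k\xi_h^k(s_h)$.

Write $\varepsilon=\sum_k\varepsilon_k$, $\cE=\sum_k\cE_k$ and $\mathcal U=\sum_{k,h}\E_kU_h^k(s_h)$. Lemmas~\ref{lem:excess} and~\ref{lem:anchor} imply
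\begin{equation}\label{eq:close}
\mathcal U\lesssim\cE+H,\qquad\varepsilon\lesssim\cE+d^2H .
\end{equation}
The error $e_h^k$ is at most the sum of the reward error, the transition error for the test function $V^*_{h+1}=V_{Q^*_{h+1}}$, and $\tilde e_h^k$. We bound the first two by Lemma~\ref{lem:width} with $\cD=[K]\times\cX$, and the third by Lemmas~\ref{lem:local} and~\ref{lem:budget}. For all $\eta,\eta'\in(0,1]$, this gives
\[
\cE\lesssim\eta'\Vs+\frac{d^2H}{\eta'}+\eta(\varepsilon+\mathcal U+1)+\frac{d^2H}\eta
\overset{\eqref{eq:close}}{\lesssim}\eta'\Vs+\frac{d^2H}{\eta'}+\eta\,\cE+\frac{d^2H}\eta .
\]
Choose $\eta=1/(C\iota^C)$ small enough to absorb the term in $\cE$, and optimize over $\eta'$. We obtain $\cE\lesssim d\sqrt{H\Vs}+d^2H$. By \eqref{eq:close}, the same bound holds for $\varepsilon\ge\Reg(K)$. Undoing the normalization $\cH=1$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

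\paragraph{Upper bound}
Apply Theorem~\ref{thm:main} with $\cH=H$, $\nu_h\equiv\sigma$ and $\delta=1/K$. By \eqref{eq:total}, $\Vs\le KH(\sigma^2+2H)$. The regret never exceeds $HK$, so the failure event adds at most $H$ to its expectation. If $K\ge d^2H$, then $d^2H^2\le d\sqrt{H^3K}$. If $K<d^2H$, the claimed rate is $HK$. The upper bound follows in both cases.

\paragraph{Lower bound}
Let $p=d-2$ and $\cA=\{\pm1\}^p$. Draw $\zeta_1,\dots,\zeta_H$ independently and uniformly from $\{\pm1\}^p$. We bound the regret averaged over these signs, so it suffices to consider deterministic agents.

The first family has states $0$ and $1$, with features $\phi(0,a)=(1,a,0)$ and $\phi(1,a)=(0,0,1)$. The reward equals the state. Episodes start at $0$, state $1$ is absorbing, and
\[
\PP_h(1|0,a)=\frac{1+\Delta\langle\zeta_h,a\rangle/p}{2H},\qquad\Delta=\frac14\min\big\{1,p\sqrt{H/K}\big\}.
\]
These probabilities lie in $[\frac1{4H},\frac3{4H}]$. For $h\le H/2$, the agent is therefore still at state $0$ with probability at least $1/2$, and $V^*_{h+1}(1)-V^*_{h+1}(0)\ge H/8$.

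Let $a^{h,k}$ be the action that the agent takes at step $h$ of episode $k$ if it is still at state $0$. This action is determined by the first $k-1$ episodes. Each coordinate in which it differs from $\zeta_h$ adds at least $\Delta/(8p)$ to the gap. Thus
\[
\E\,\Reg(K)\ge\frac{\Delta}{16p}\sum_{k}\sum_{h\le H/2}\sum_{i\le p}\Pr(a^{h,k}_i\ne\zeta_{h,i}).
\]
Flipping $\zeta_{h,i}$ changes at most one transition probability per episode, by $\Delta/(Hp)$. The Kullback--Leibler divergence between the two laws of the data is at most $8K\Delta^2/(Hp^2)\le1/2$. By Pinsker's inequality, each probability in the sum is at least $1/4$. The expected regret is therefore $\Omega(\Delta HK)=\Omega(\min\{HK,d\sqrt{H^3K}\})$.

For $\sigma>0$, the second family has one state and features $(1,a,0)$. Its rewards are Gaussian with variance $\sigma^2$ and mean $(1+\Delta\langle\zeta_h,a\rangle/p)/2$, where $\Delta=\min\{1,p\sigma/\sqrt K\}$. A wrong coordinate costs $\Delta/p$. Flipping one sign gives divergence $K\Delta^2/(2p^2\sigma^2)\le1/2$. The same argument yields regret at least $\Delta HK/4=\Omega(\min\{HK,dH\sigma\sqrt K\})$. The larger of the two lower bounds has the claimed order.\qed

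\section{Omitted Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:conf}}

Fix $h$ and one of the responses in \eqref{eq:test}. Let $(\mu,\sigma^2)$ be $(r_h,\nu_h^2)$ for the reward, and $(\PP_hg,\VV_hg)$ for $g\in\cG^\circ$. All bets satisfy $|\lambda|\le1/16$.

\paragraph{The true model passes}
Condition on $x_{h,j}$ and the past, and let $u=\lambda(y_j-\mu)$, so that $\E u=0$. For a test function, the clipping is inactive. For the reward,
\[
\E u_{[-1/2,1/2]}\le\E(|u|-1/2)_+\le\E u^2/2\le\lambda^2\nu_h^2/2 .
\]
In both cases $\E\exp T_k(\mu,\lambda)\le1$. Apply Markov's inequality and a union bound over $h$, $k$, responses and bets. With probability at least $1-\delta/4$, all the statistics $T_k(\mu,\lambda)$ are at most $\beta$.

\paragraph{Models that pass are accurate}
Let $\mu_1\in\cL^\circ$ be nearest to $\mu$. For the reward, set $v=\nu_h^2$. For a test function, set $v=(\mu_3-\mu_1^2)_+$, where $\mu_3\in\cL^\circ$ is nearest to $\PP_hg^2$. Then $|v-\sigma^2|\le4\epsilon_0$ and $\omega^2\le v$.

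Fix $\mu_2\in\cL^\circ$. Let $e=\mu_1-\mu_2$, let $\lambda=e/(16(|e|+v))$, and now put $u=\lambda(y_j-\mu_2)$. Conditionally on $x_{h,j}$ and the past,
\[
\E u\ge\lambda e-\epsilon_0,\qquad\E u^2\le\lambda^2(v+3|e|)+C\epsilon_0 .
\]
For all real $u$ we have $1/(1+u_{[-1/2,1/2]})\le1-u+2u^2$. Let $t_j$ be the $j$-th summand of $T_k(\mu_2,\lambda)$. Since $\lambda^2(|e|+v)=\lambda e/16$ and $\lambda e=\psi(e,v)/16\le3/16$,
\[
\E\exp(-t_j)\le\exp\big(-\lambda e+6\lambda^2(|e|+v)+C\epsilon_0\big)\le\Big(1-\frac{\psi(e,v)}{32}\Big)\exp(C\epsilon_0).
\]
Average over $x_{h,j}\sim\rho_{h,j}$ and recall that $K\epsilon_0\le1$. Markov's inequality and a union bound show that, with probability at least $1-\delta/4$,
\[
\frac1{32}\sum_{j<k}\sum_x\rho_{h,j}(x)\psi(e(x),v(x))\le T_k(\mu_2,\lambda)+\beta+C
\]
for all $h$, $k$, responses and $\mu_2$.

Given a model in $\cM_h^k$ with predicted mean $\mu'$, take $\mu_2$ nearest to $\mu'$. Each summand of \eqref{eq:test} is $1$-Lipschitz in the predicted mean, so $T_k(\mu_2,\lambda)\le\beta+1$. Since $\psi$ is Lipschitz, replacing $(e,v)$ by $(\mu-\mu',\sigma^2)$ changes the sum by at most $C$. Passing from $\cG^\circ$ to $\cG$ also changes it by at most $C$.\qed

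\subsection{Proof of Lemma~\ref{lem:width}}

Let $\mathcal K_k$ be the set of linear functions $e$ such that $|e|\le1$ and
\[
\sum_{(j,x)\in\cD,\ j<k}\rho_{h,j}(x)\,\psi(e(x),v(j,x))\le C\beta,
\]
with the constant of Lemma~\ref{lem:conf}. That lemma gives $w(k,x)\le\bar w(k,x):=\max_{e\in\mathcal K_k}|e(x)|$, for rewards as well as transitions.

Use the coordinates of Lemma~\ref{lem:spanner}. Put $\varsigma^2=v+\bar w+1/K$ on $\cD$, and
\[
\Sigma_j=\sum_{x:(j,x)\in\cD}\rho_{h,j}(x)\frac{\phi(x)\phi(x)^\top}{\varsigma^2(j,x)},\qquad\Lambda_k=I+\sum_{j<k}\Sigma_j .
\]
The sets $\mathcal K_k$ shrink, so $e\in\mathcal K_k$ implies $|e(x)|\le\bar w(j,x)$ for $j\le k$. The coefficient vector $z$ of $e$ therefore satisfies $z^\top\Lambda_kz\le d+C\beta$. Hence $\bar w(k,x)^2\le C\beta\,\phi(x)^\top\Lambda_k^{-1}\phi(x)$. We also have $\bar w^2/\varsigma^2\le1$, so
\[
\sum_{x:(k,x)\in\cD}\rho_{h,k}(x)\frac{\bar w^2}{\varsigma^2}(k,x)\le C\beta\min\{1,\operatorname{tr}(\Lambda_k^{-1}\Sigma_k)\}\le2C\beta\log\frac{\det\Lambda_{k+1}}{\det\Lambda_k}.
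\]
The sum over $k$ is at most $2C\beta d\log(1+K^2)\lesssim d^2$.

Finally, $2\bar w\le\eta\varsigma^2+\bar w^2/(\eta\varsigma^2)$. Since $\eta\le1$, this gives $\bar w\le\eta(v+1/K)+\bar w^2/(\eta\varsigma^2)$. Summing over $\cD$ with the weights $\rho_{h,k}(x)$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:ref}}

We go backward over the blocks, starting from $Z^k_{H+1}=0$. At each opening step we maintain that $Z^k$ is nonincreasing in $k$ and is an allowed continuation in episode $k$.

Consider a block $h_1,\dots,h_\ell$. For $h=h_\ell,\dots,h_1$, let $z_h^k=r_h+\PP_hZ^k_{h+1}$, and set $Z_h^k=V_{z_h^k}$ if $h$ is inner. The true model is in the confidence set, so $z_h^k\in\cN_h^k$. These functions are nonincreasing in $k$.

Call $\Phi$ \emph{admissible for $k$} if it is as in (iii). It is then also admissible for all earlier episodes. Take a complete binary tree with one level for each of the steps $h_1,\dots,h_{\ell-1}$, with the root at $h_1$. It has $2^{\ell-2}\ge3dK^2$ leaves. Each leaf is either empty or labelled by a pair $(k',\Phi)$ with $\Phi$ admissible for $k'$. For each episode $k$, assign linear functions to the nodes as follows.
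\begin{itemize}
\item A leaf labelled $(k',\Phi)$ with $k'\ge k$ receives $r_{h_{\ell-1}}+\PP_{h_{\ell-1}}(\Phi\vee Z^k_{h_\ell})$. Every other leaf receives $z^k_{h_{\ell-1}}$.
\item A node at step $h$ whose children received $q$ and $q'$ receives $r_h+\PP_h(V_q\vee V_{q'})$.
\end{itemize}
Let $y^k$ be the function at the root. Each continuation used is a maximum of at most $L$ functions $V_q$ with $q$ in the wide set, so $y^k\in\cW^k_{h_1}$. All the operations are monotone. Therefore $y^k\ge z^k_{h_1}$, the sequence $y^k$ is nonincreasing in $k$, and labelling an empty leaf cannot decrease any $y^k$. Moreover, if some leaf has the label $(k,\Phi)$, then
\[
y^k\ge Q^k_\Phi:=r_{h_1}+\PP_{h_1}\cT_{h_2}\cdots\cT_{h_{\ell-1}}(\Phi\vee Z^k_{h_\ell}).
\]

Start with all leaves empty. While there are $k$, $x$ and a $\Phi$ admissible for $k$ such that $Q^k_\Phi(x)>y^k(x)+1/K$, give an empty leaf the label $(k,\Phi)$. By Lemma~\ref{lem:spanner}, each such step raises $\sum_k\sum_iy^k(x^{(i)})$ by more than $1/K$. This sum lies in $[0,3dK]$, so the procedure stops before the leaves run out. At that point $y^k\ge Q^k_\Phi-1/K$ for all $k$ and all admissible $\Phi$.

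Set $Z^k_{h_1}=\frac12(V_{z^k_{h_1}}+V_{y^k})$. This maintains the induction hypothesis and gives (ii) and (iii). The bound $Z_h^k\le\oV_h^k$ holds because $z_h^k\in\cN_h^k$ and $y^k\in\cW^k_{h_1}$. The bound $Z_h^k\ge V_h^*$ follows by backward induction from (ii) and $V_h^*=\cT_hV^*_{h+1}$.\qed

\subsection{Proof of Lemma~\ref{lem:excess}}

We fix $k$ and omit it from the notation. Suppose that the agent plays $(q,a)$ at state $s$ and step $h$, where $q=r'+\PP'F$. Let $x=(s,a)$. By \eqref{eq:basic}, every $G:\cS\to[0,2]$ satisfies
\begin{equation}\label{eq:step}
V_q(s)-\cT_hG(s)\le e_h(x)+\PP_h\big((F\vee Z_{h+1})-G\big)_+(x).
\end{equation}
Consider block $b$, with steps $h_1,\dots,h_\ell$. Let $E_b=\sum_ie_{h_i}(x_{h_i})$ and $u_b=U_{h_1}(s_{h_1})$. Both are zero beyond the last block.

\paragraph{Wide steps}
At a wide step, \eqref{eq:step} with $G=Z_{h+1}$ gives
\[
\max_{q\in\cW_h}V_q(s)-\cT_hZ_{h+1}(s)\le e_h(x)+\PP_hU_{h+1}(x).
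\]
If $h$ is inner, the left side equals $U_h(s)$. If $\tau<i$, all steps from $h_i$ to the end of the block are wide. Iterating from $h=h_i$ gives
\begin{equation}\label{eq:wide}
\max_{q\in\cW_h}V_q(s)-\cT_hZ_{h+1}(s)\le\E[E_b+u_{b+1}\mid s_h=s,\ \tau<i].
\end{equation}

\paragraph{Narrow steps}
Condition on $s_{h_1}=s$, on $\tau=\ell$ and on the anchors. The lists $\cC_1,\dots,\cC_\ell$ are then fixed. Put
\[
S_i=\max_{q\in\cC_i}V_q,\qquad G_\ell=S_\ell\vee Z_{h_\ell},\qquad G_i=\cT_{h_i}G_{i+1}.
\]
By Lemma~\ref{lem:ref}(ii), $G_i\ge Z_{h_i}$ for $i\ge2$. For $i<\ell$, the continuation of the played hypothesis is at most $S_{i+1}$, because its child belongs to $\cC_{i+1}$. So \eqref{eq:step} gives
\[
(S_i-G_i)_+(s_{h_i})\le e_{h_i}(x_{h_i})+\PP_{h_i}(S_{i+1}-G_{i+1})_+(x_{h_i}).
\]
We have $S_\ell\le G_\ell$, and Lemma~\ref{lem:ref}(iii) gives $G_1\le V_y+1/K$. Iterating and then averaging over the anchors, we get
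\begin{equation}\label{eq:narrow}
\max_{q\in\cN_{h_1}}V_q(s)-V_y(s)\le\E[E_b\mid s_{h_1}=s,\ \tau=\ell]+1/K .
\end{equation}

\paragraph{Putting pieces together}
The value $U_{h_1}(s)$ is the average of the left sides of \eqref{eq:narrow} and of \eqref{eq:wide} with $i=1$. Since $\Pr(\tau=0)=1/2$ and $\Pr(\tau=\ell)=1/(2\ell)$,
\[
u_b\le\E\big[\mathbf 1\{\tau=0\}\,u_{b+1}+\ell E_b\ \big|\ \text{the trajectory up to }s_{h_1}\text{ and the earlier draws of }\tau\big]+1/K .
\]
Iterate this over $\ell$ consecutive blocks. The probability that $\tau=0$ in $i$ given blocks is $2^{-i}$. Hence
\[
\E u_b\le\ell\sum_{i=0}^{\ell-1}\E E_{b+i}+\frac2K+2\cdot2^{-\ell},\qquad\text{and so}\qquad\sum_b\E u_b\le\ell^2\cE_k+\frac{3H}{\ell K}.
\]

Now let $i\ge2$. The state $s_{h_i}$ depends on $\tau$ only through $\tau\wedge(i-1)$, so $\Pr(\tau<i\mid s_{h_i})\ge1/\ell$. By \eqref{eq:wide}, $\E U_{h_i}(s_{h_i})\le\ell\,\E[E_b+u_{b+1}]$. Summing over all steps gives
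\[
\sum_h\E U_h(s_h)\le\ell^2\Big(\cE_k+\sum_b\E u_b\Big)\le2\ell^4\cE_k+\frac{3\ell H}K .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:anchor}}

Fix an inner step $h$ and a scale $\theta$, and omit them from the losses and the distributions. Let $J=1+\lfloor3d/\theta\rfloor$. Consider the sequences $(w_k)_{k\in[K]}$ in $\cL^\circ$ that are constant on each of at most $J$ intervals partitioning $[K]$. There are at most $(K|\cL^\circ|)^J$ of them.

Apply Lemma~\ref{lem:chernoff} with a union bound over $h$, $\theta$ and these sequences. (If a confidence set becomes empty, all later losses are set to zero.) With probability at least $1-\delta/2$,
\begin{align*}
\sum_k\E_k\langle p^k,\mathrm{loss}^k\rangle&\le2\sum_k\langle p^k,\mathrm{loss}^k\rangle+C\iota,\\
\sum_k\mathrm{loss}^k(w_k)&\le2\sum_k\E_k\mathrm{loss}^k(w_k)+CJd\iota .
\end{align*}
Inside $\E_k$, the loss is evaluated at the state $s_h$ of the fresh trajectory.

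We now choose a sequence. By the proof of Lemma~\ref{lem:ref}, $Z_h^k=V_{z^k}$ for a nonincreasing sequence $z^k\in\cN_h^k$. Split $[K]$ into intervals by starting a new one whenever $z^k$ is more than $\theta$ away, in supremum norm, from its value at the start of the current interval. By Lemma~\ref{lem:spanner}, there are at most $J$ intervals. On each interval, let $w_k$ be a net point nearest to the last $z^k$ of that interval. This point is alive throughout the interval, and $\|w_k-z^k\|_\infty\le2\theta$. Its loss is therefore $1$ only at states where $U_h^k>\theta$.

For a point $w$ that remains alive, the update gives
\[
p^{k+1}(w)\ge\Big(1-\frac1K\Big)\frac{p^k(w)\,2^{-\mathrm{loss}^k(w)}}{1-\frac12\langle p^k,\mathrm{loss}^k\rangle}.
\]
Every alive point has weight at least $1/(K|\cL^\circ|)$. Taking logarithms and summing within each interval, we get
\[
\sum_k\langle p^k,\mathrm{loss}^k\rangle\le2\sum_k\mathrm{loss}^k(w_k)+CJd\iota .
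\]

The point drawn from $p^k$ is independent of $s_h$. If it has loss $0$, then $\xi_h^k(s_h)\le4\theta$. Combining these facts,
\[
\sum_k\E_k\mathbf 1\{\xi_h^k(s_h)>4\theta\}\le8\sum_k\E_k\mathbf 1\{U_h^k(s_h)>\theta\}+\frac{Cd^2\iota}\theta .
\]
Multiply by $4\theta$ and sum over the scales. The lemma follows from $\xi\le4\epsilon_0+\sum_\theta4\theta\,\mathbf 1\{\xi>4\theta\}$ and $\sum_\theta\theta\,\mathbf 1\{U>\theta\}\le2U$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}

We fix $h$ and omit the step indices. A \emph{sample} is a pair $(k,x)\in[K]\times\cX$. Fix a sample $(k,x)$, and let $u=(F\vee Z^k)-V^*$ be one of the functions in the definition of $\tilde e^k(x)$. Since $\oV^k$ is nonincreasing in $k$,
\begin{equation}\label{eq:sandwich}
f^k\le u\le f^j+U^j\qquad\text{for all }j\le k .
\end{equation}
With $c=c^k(x)$, we split $u=(u-c)_++(u\wedge c)$. There are at most $C\iota$ possible values of $c$, and all lie in $[4/K,20]$.

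\paragraph{The part above the cap}
This part vanishes if $c\ge2$, so assume $c\le1$. Let $(j,x')$ be a sample with $j<k$ and $c^j(x')=c$. Write $\hat f=f^j\wedge1$. Then $\PP\hat f(x')\le c/4\le1/4$. By \eqref{eq:sandwich} and $f^j\le2$,
\[
(u-c)_+\le(f^j-c)_++U^j\le3\big(\hat f-\PP\hat f(x')\big)_++U^j .
\]
The test function $(u-c)_+/2\in\cG$ thus has variance at most $5B^j(x')$ at $x'$. For each $c$, apply Lemma~\ref{lem:width} to the samples with cap $c$, with $v=5B$. This gives the required bound for the part above the cap.

\paragraph{Random thresholds}
Let $t_1,\dots,t_m$ be independent and uniform on $[0,1+2\gamma]$. They are used only in this proof. Let $J$ be an interval of depth $l$ with parent $I$. Put $t_J=t_l$ if $J$ is the left child and $t_J=1+2\gamma-t_l$ otherwise. For a given cap, define the margin
\[
A_J=M^J-t_JM^I .
\]
By \eqref{eq:mass}, siblings satisfy
\begin{equation}\label{eq:sibling}
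A_J+A_{J'}\le0 .
\end{equation}

For a sample $(k,x)$, write $I_l=I_l(k)$, $M_l=M_c^{I_l}$ and $\oM_l=\PP M_l(x)$. Let $R_l$ be the power of two in $[4\oM_l,8\oM_l)$. Call the sample \emph{$l$-padded} if
\[
t_{I_i}\le(1-\gamma)\,\oM_i/\oM_{i-1}\qquad\text{for }i=1,\dots,l .
\]
These conditions are independent, and $\oM_0=c$. Therefore
\begin{equation}\label{eq:padded}
\Pr(\text{the sample is $l$-padded})=\Big(\frac{1-\gamma}{1+2\gamma}\Big)^l\frac{\oM_l}c\in\Big[\frac{R_l}{16c},\frac{R_l}{4c}\Big].
\end{equation}
For $l\in[m]$, the \emph{$l$-label} of the sample consists of $l$, $c$, $R_{l-1}$, $R_l$, and whether $I_l$ is a left or a right child. The number of possible labels is $\lesssim1$.

\paragraph{Decomposition below the cap}
Write $I_l=[a_l,b_l)$ and $\Gamma=2\gamma^{-m-1}$. For $0\le l\le m$, define
\[
X_l=(u\wedge c)-f_c^{b_l},\qquad Y_l=\min\big\{X_l,\ R_l,\ \Gamma(A_{I_1})_+,\dots,\Gamma(A_{I_l})_+\big\}.
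\]
Since $b_l>k$, we have $0\le X_l\le c$. Also $Y_0=X_0=u\wedge c$. Hence
\begin{equation}\label{eq:decomp}
u\wedge c=\sum_{l=1}^m(Y_{l-1}-Y_l)+Y_m .
\end{equation}
We call $Y_{l-1}-Y_l$ a \emph{piece of level $l$}, and count $Y_m$ as a second piece of level $m$. By \eqref{eq:mass}, a piece $g$ of level $l$ satisfies $|g|\le2R_l/\gamma$. The function $\frac12+\gamma g/(4R_l)$ is computed by a circuit of length $O(L+m)$ whose coefficients are at most $2^{O(\iota\log\iota)}$ in absolute value. It therefore belongs to $\cG$.

\medskip
\noindent\emph{Claim.} Let $g$ be a piece of level $l$ for $(k,x)$. Let $(j,x')$ be an $l$-padded sample with $j<k$ and the same $l$-label as $(k,x)$. Then
\begin{equation}\label{eq:claim}
\VV g(x')\le C\gamma^{-4}R_l\,B^j(x').
\end{equation}

\paragraph{Proof of the claim}
In this paragraph, $M_i$ and $\oM_i$ refer to $(j,x')$, while $X_i$ and $Y_i$ still refer to $(k,x)$. Call a next state $s'$ \emph{typical} if
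\[
|M_i(s')-\oM_i|\le\tfrac\gamma4\oM_i\ \text{ for all }i\le l,\qquad\text{and}\qquad U^j(s')\le\oM_l .
\]
At a typical state, padding gives, for $1\le i\le l$,
\begin{equation}\label{eq:open}
A_{I_i(j)}(s')\ge\big(1-\tfrac\gamma4\big)\oM_i-(1-\gamma)\big(1+\tfrac\gamma4\big)\oM_i\ge\tfrac\gamma2\oM_i\ge c/\Gamma .
\end{equation}
We now compute $g$ on typical states. There are two cases.

\emph{Case 1: $I_l(j)\ne I_l(k)$.} The two intervals are children on the same side, so their parents differ too. The paths of $j$ and $k$ thus first separate at some depth $i\le l-1$, where $I_i(j)$ and $I_i(k)$ are siblings. By \eqref{eq:sibling} and \eqref{eq:open}, $A_{I_i(k)}<0$ at typical states. There $Y_{l-1}=Y_l=0$, so $g=0$. This case always applies when $l=m$, because $j\ne k$. In particular, it covers the piece $Y_m$.

\emph{Case 2: $I_l(j)=I_l(k)$.} Let $i\in\{l-1,l\}$. Since $a_i\le j$, inequality \eqref{eq:sandwich} shows that at typical states
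\[
X_i\le f_c^{a_i}-f_c^{b_i}+U^j\le M_i+U^j\le4\oM_i\le R_i .
\]
Together with \eqref{eq:open}, this gives $Y_i=X_i$. Hence $g=f_c^{b_l}-f_c^{b_{l-1}}$ at typical states, and $u$ has cancelled. This difference is $0$ if $I_l$ is a right child. If $I_l$ is a left child, it equals $(1+\gamma)M_{l-1}-\gamma M_{l-2}-M_l$, with the convention $M_{-1}=0$.

In both cases, $g$ agrees on typical states with a linear combination of $M_{l-2},M_{l-1},M_l$ whose coefficients are at most $2$ in absolute value. Let $\bar g$ be the same combination of $\oM_{l-2},\oM_{l-1},\oM_l$, and let $\delta_i=1\wedge|M_i/\oM_i-1|$. Note that $\delta_0=0$.

By \eqref{eq:mass}, at typical states $(g-\bar g)^2\le C\gamma^{-4}\oM_l^2\sum_{i=1}^l\delta_i^2$. At all other states we have $|g-\bar g|\le C\oM_l/\gamma$ and $1\le16\gamma^{-2}\sum_{i=1}^l\delta_i^2+U^j/\oM_l$. Since $\oM_l\le2\oM_i$ for $i\le l$, it follows that everywhere
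\[
(g-\bar g)^2\le C\gamma^{-4}\,\oM_l\Big(\sum_{i=1}^l\oM_i\delta_i^2+U^j\Big).
\]
The inequality $y\log y-y+1\ge\frac13\min\{1,(y-1)^2\}$ gives $\oM_i\,\PP\delta_i^2(x')\le3\,\Ent M_i(x')$. Taking expectations under $\PP(\cdot|x')$ proves \eqref{eq:claim}.

\paragraph{Averaging over the thresholds}
Fix a label $\alpha$, with entries $l$, $c$ and $R_l$. Let $\cD_\alpha$ be the set of samples with this label, and let $\cD_\alpha^t$ be the subset of $l$-padded samples. Apply Lemma~\ref{lem:width} to $\cD^t_\alpha$ with $v(j,x')=C\gamma^{-2}B^j(x')/R_l$. Let $W^t_\alpha$ be the resulting width multiplied by $4R_l/\gamma$. It depends on $t$ only through $t_1,\dots,t_l$, and
\begin{equation}\label{eq:class}
\sum_{(k,x)\in\cD^t_\alpha}\rho_k(x)W^t_\alpha(k,x)\lesssim\eta\sum_{(k,x)\in\cD^t_\alpha}\rho_k(x)B^k(x)+\frac{R_ld^2}\eta .
\end{equation}

Let $\alpha_l$ be the $l$-label of $(k,x)$. By the claim, each piece $g$ of level $l$ satisfies $|(\PP'-\PP)g(x)|\le W^t_{\alpha_l}(k,x)$ for every model in $\cM^k$. We insert this into \eqref{eq:decomp} and take the expectation over $t$, conditionally on $(k,x)$ being $m$-padded. For the level-$l$ term, independence lets us condition on $l$-padding only. This gives
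\[
\max_{\PP',F}|(\PP'-\PP)(u\wedge c)(x)|\le2\sum_{l=1}^m\E_t\big[W^t_{\alpha_l}(k,x)\ \big|\ (k,x)\text{ is $l$-padded}\big].
\]
For each label $\alpha$, \eqref{eq:padded} and \eqref{eq:class} yield
\begin{align*}
\sum_{(k,x)\in\cD_\alpha}\rho_k(x)\,\E_t\big[W^t_\alpha(k,x)\mid(k,x)\text{ is $l$-padded}\big]
&\le\frac{16c}{R_l}\,\E_t\sum_{(k,x)\in\cD^t_\alpha}\rho_k(x)W^t_\alpha(k,x)\\
&\lesssim\eta\sum_{(k,x)\in\cD_\alpha}\rho_k(x)B^k(x)+\frac{cd^2}\eta .
\end{align*}
Here the small range $R_l$ of a piece cancels the small probability of being padded. Since $c\le20$, summing over the labels completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:budget}}

We first show that for all $j\in[K]$, $c>0$ and $x=(s,a)$,
\begin{equation}\label{eq:drift}
\PP_h(f^j_{h+1}\wedge c)(x)-(f_h^j\wedge c)(s)\le\gap_h(x)+\mathbf 1\{c>1\}\,r_h(x).
\end{equation}
By Lemma~\ref{lem:ref}(ii), either $Z_h^j(s)\ge(r_h+\PP_hZ^j_{h+1})(x)$ or $Z_h^j(s)=2$. In the first case, $f_h^j(s)\ge\PP_hf^j_{h+1}(x)-\gap_h(x)$, which implies \eqref{eq:drift}. In the second case, $f_h^j(s)\ge1$, which settles $c\le1$. We also have $f_h^j(s)\ge(\PP_hf^j_{h+1}-\gap_h-r_h)(x)$ in that case, which settles $c>1$.

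Now fix $k$. All expectations and probabilities below refer to a fresh trajectory of $\pi_k$. The terms $\PP_hU^k_{h+1}$ of the budget sum to at most $\sum_h\E U_h^k(s_h)$. It remains to bound the other terms.

\paragraph{The variance term}
Let $\hat f_h=f_h^k\wedge1$. Since $\E\sum_h\gap_h(x_h)=(V_1^*-V_1^{\pi_k})(s_1)$,
\begin{equation}\label{eq:start}
\hat f_1(s_1)+\E\sum_h\gap_h(x_h)\le\varepsilon_k .
\end{equation}
By \eqref{eq:drift} with $c=1$,
\[
\VV_h\hat f_{h+1}(x_h)\le\PP_h\hat f_{h+1}^2(x_h)-\hat f_h(s_h)^2+2\big(\hat f_h(s_h)-\PP_h\hat f_{h+1}(x_h)+\gap_h(x_h)\big).
\]
Summing over $h$ and using \eqref{eq:start} gives $\sum_h\E\,\VV_h\hat f_{h+1}(x_h)\le2\varepsilon_k$.

\paragraph{The entropy terms}
Fix a cap $c$ and an interval $I=I_l(k)$. Let $\kappa$ be the first step $h$ with $c_h^k(x_h)=c$, and let $p=\Pr(\kappa\le H)$. At step $\kappa$ we have $c\le16\,\PP_\kappa\hat f_{\kappa+1}(x_\kappa)+8/K$. By \eqref{eq:drift}, the process $\hat f_h(s_h)-\sum_{h'<h}\gap_{h'}(x_{h'})$ is a supermartingale. Optional stopping and \eqref{eq:start} give
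\begin{equation}\label{eq:hit}
cp\le16\,\varepsilon_k+8/K .
\end{equation}

For any index $a$, let $\Delta_h=\PP_hf^a_{h+1,c}(x_h)-f^a_{h,c}(s_h)$. By \eqref{eq:drift}, $\Delta_h\le(\gap_h+c\,r_h)(x_h)$. Consequently $|\Delta_h|\le2(\gap_h+c\,r_h)(x_h)-\Delta_h$. Telescoping gives $\E\sum_{h\ge\kappa}(-\Delta_h)\le cp$, and $V^*\le1$ gives $\E\sum_{h\ge\kappa}r_h(x_h)\le p$. Therefore
\[
\E\sum_{h\ge\kappa}|\Delta_h|\le3cp+2\varepsilon_k .
\]
The function $M_h:=M^I_{h,c}$ is a linear combination of the $f^a_{h,c}$. Its coefficients do not depend on $h$, and their absolute values sum to at most $3$. Hence
\[
\E\sum_{h\ge\kappa}|\PP_hM_{h+1}(x_h)-M_h(s_h)|\le9cp+6\varepsilon_k .
\]

Let $\Psi(y)=y\log(y/c)$. On $[\gamma^mc,2c]$ we have $|\Psi|\le2c$ and $|\Psi'|\le2+m\log(1/\gamma)\le C\iota^2$. Thus
\begin{align*}
\Ent_hM_{h+1}(x_h)&=\PP_h\Psi(M_{h+1})(x_h)-\Psi\big(\PP_hM_{h+1}(x_h)\big)\\
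&\le\PP_h\Psi(M_{h+1})(x_h)-\Psi(M_h(s_h))+C\iota^2\,|\PP_hM_{h+1}(x_h)-M_h(s_h)| .
\end{align*}
Sum over $h\ge\kappa$ and take expectations. The first two terms telescope to at most $4cp$. Since entropy is nonnegative, \eqref{eq:hit} gives
\[
\E\sum_h\mathbf 1\{c_h^k(x_h)=c\}\,\Ent_hM^I_{h+1,c}(x_h)\lesssim cp+\varepsilon_k\lesssim\varepsilon_k+1/K .
\]
Summing over the $m$ intervals and the at most $C\iota$ caps completes the proof.\qed

\section{Auxiliary Lemmas}\label{app:aux}

After reducing $d$ if necessary, we may assume that the features span $\mathbb R^d$.

\begin{lem}[Barycentric spanner, \citealp{awerbuch2008}]\label{lem:spanner}
There are points $x^{(1)},\dots,x^{(d)}\in\cX$ and a linear change of coordinates after which $\phi(x^{(i)})$ is the $i$-th unit vector and $\phi(x)\in[-1,1]^d$ for all $x$. In these coordinates, a linear function $u$ has coefficient vector $(u(x^{(i)}))_{i\le d}$. In particular, if $u\ge0$, then $\|u\|_\infty\le\sum_iu(x^{(i)})$.
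\end{lem}
\begin{proof}
Choose the points to maximize $|\det(\phi(x^{(1)}),\dots,\phi(x^{(d)}))|$ and apply Cramer's rule.
\end{proof}

\begin{lem}[Multiplicative martingale bounds]\label{lem:chernoff}
Let $X_1,\dots,X_K\in[0,1]$ be adapted to a filtration, and let $\bar X_k$ be the conditional mean of $X_k$ given the past. Each of the inequalities
\[
\sum_kX_k\le2\sum_k\bar X_k+\log\frac1\delta,\qquad\sum_k\bar X_k\le2\sum_kX_k+2\log\frac1\delta
\]
holds with probability at least $1-\delta$.
\end{lem}
\begin{proof}
On $[0,1]$ we have $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$. Hence $\exp\sum_k(X_k-2\bar X_k)$ and $\exp\sum_k(\bar X_k/2-X_k)$ have expectation at most $1$. Markov's inequality gives the result.
\end{proof}

\end{document}
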